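# Fair Bandits with Carry-Over Exposure Floors: Slack Sets the Minimax Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Exposure guarantees are often audited over periods that overlap: one week's surplus counts toward the next, or weekly and monthly floors apply together. We determine the minimax regret of stochastic bandits under such floors. In the main setting, overlapping groups have blockwise floors, surplus carries over, and each block's floors can be covered in a fraction $1-\sigma$ of its rounds. With $K$ arms and $\ln T\ln\ln T\le K\le T/C_\sigma$, exactly fair policies have minimax regret
$$\Theta_\sigma\big(K^{\sigma/(1+2\sigma)}\,T^{(1+\sigma)/(1+2\sigma)}\big).$$
For fixed $K$, this exponent of $T$ is correct to within $O_\sigma(\ln K/K)$. Every exponent between $2/3$ and $1$ thus occurs, and no fixed slack gives $\sqrt T$ regret. The upper bound uses backfilling, a way to change plans without breaking a floor. The lower bound uses floors under which exposure debt compounds. We also determine the tradeoff between regret and violation, and the minimax exponent for every maximum window length.

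## 1 Introduction

A platform that promises exposure to groups of providers must say when that exposure is counted. Shihab, Mondal, and Sharma (2026) count it in disjoint blocks, with floors that vary over time and groups that may overlap. They obtain $\widetilde O(\sqrt{KT})$ regret against the best fair plan for disjoint groups. For overlapping groups they obtain the same leading term under a descent condition. Their cover slack $\sigma$, the fraction of a block that the floors leave free, enters only an additive cost per block.

We ask what happens when the counting windows overlap as well. The simplest case is *carry-over*: exposure in excess of one block's floor is credited to later blocks. This relaxes the constraints, but it also strengthens the best fair plan, which can now serve today's floors with arms that will count toward tomorrow's. Early pulls then determine which plans remain affordable, and they must be chosen before the rewards are known.

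Our main result gives the price of this commitment. The minimax regret is of order $K^{1-\alpha}T^\alpha$, where
$$\alpha=\frac{1+\sigma}{1+2\sigma}.$$
For example, the rate is $K^{1/4}T^{3/4}$ when half of every block is free.

Both bounds come from one quantity. Postponing the choice of plan until round $\ell$ costs at most about $\ell^\sigma T^{1-\sigma}$, and some floors make it cost that much. Choosing at round $\ell$ costs about $T\sqrt{K/\ell}$ in estimation error. Balancing the two gives $\alpha$.

We then examine two remedies. Permitting violations does not help until they are polynomially large. Limiting the window length restores the $\sqrt T$ rate up to windows of about $\sqrt T$ rounds, and no further. Appendix A tabulates the results.

Three points delimit the claims. Floors are announced in advance, which is necessary for sublinear regret. The lower bounds are worst-case over group systems and need more than a $\sigma$-dependent constant number of arms. They also rely on windows that overlap, so they do not bear on the blockwise question that Shihab et al. leave open.

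## 2 Related Work

Our model joins two earlier ones. Patil et al. (2021) impose cumulative floors at every round, on single arms and at constant rates. Shihab et al. (2026) introduce the time-varying group floors and the cover-slack condition used here. Overlapping groups with a fixed constraint polytope appear in Celis et al. (2019).

Several papers couple constraints across time. Elumar, Tekin, and Yağan (2025) prove logarithmic gap-dependent regret under an anytime budget that grows at a constant rate. Hssaine, Topaloglu, and van Ryzin (2024) obtain $O(\sqrt T)$ regret for online allocation with time-varying cumulative targets, assuming Lipschitz penalties and a constant number of deadlines. Hosseini, Abbasi-Yadkori, and Vakili (2026) study linear bandits under exact sliding-window constraints. With a single deadline, a Slater margin affects the factor in front of $\sqrt T$ (Slivkins et al. 2024). We know of no earlier bandit problem in which a constant feasibility margin determines the minimax exponent.

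We borrow mirror descent with the square-root potential (Audibert and Bubeck 2009; Lattimore and Szepesvári 2020), sequence rounding (Tijdeman 1980), greedy tracking (Garivier and Kaufmann 2016), rarely updated confidence bounds (Abbasi-Yadkori, Pál, and Szepesvári 2011), and the hidden-arm argument of Auer et al. (2002). The new ingredients are the backfill schedules and the lock-in construction.

## 3 Problem Setup and the Backfill Reduction

There are $K\ge2$ arms and $T\ge K$ rounds. Arm $i$ has i.i.d. rewards in $[0,1]$ with unknown mean $\mu_i$, and $A_s$ is the arm pulled in round $s$. We fix $\sigma\in(0,1)$. The constants $c,C>0$ depend only on $\sigma$ and may change between uses. Proofs are in the appendices.

A *floor* is a triple $(I,g,f)$. It asks that the group $g\subseteq[K]$ receive at least $f$ pulls during the window $I$, an interval of rounds. A *schedule* is a sequence $x_1,\dots,x_T\in\mathbb R^K_{\ge0}$. It is *fair* if
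$$x(I,g):=\sum_{s\in I}\sum_{i\in g}x_{s,i}\ \ge\ f\qquad\text{for every floor }(I,g,f).$$
A *plan* is a fair schedule with $\|x_s\|_1=1$ for all $s$. Adding mass preserves fairness, so a fair schedule with $\|x_s\|_1\le1$ can be padded to a plan.

**Definition 1 (Slack, regret, and tolerance).** The floors have *slack* $\sigma$ if some fair schedule $z$ has $\|z_s\|_1=1-\sigma$ for all $s$. The regret of a policy is
$$\mathrm{Reg}=\mathrm{OPT}-\mathbb E\sum_s\mu_{A_s},\qquad \mathrm{OPT}=\max_{\text{plans }x}\sum_s\langle\mu,x_s\rangle .$$
A pull sequence is *$V$-fair* if it misses no floor by more than $V$ pulls. A policy is $V$-fair if its pulls are almost surely $V$-fair under all reward distributions. *Exactly fair* means $0$-fair.

### 3.1 The Backfill Inequality

A fixed mixture of fair schedules is fair, but a mixture with changing weights need not be. Fairness is restored if each schedule, whenever it gains weight, also receives a matching share of its recent past.

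**Lemma 1 (Backfilling).** Suppose all windows have length at most $W$. For a schedule $x$, put
$$b_s(x)=\sum_{u\ge1,\ s-W<u<s}x_u .$$
Let $x^1,x^2,\dots$ be finitely many fair schedules, and let $(\omega^j_s)_j$ be a probability vector for each $s\ge0$. Then the following schedule is fair:
$$y_s=\sum_j\Big[\omega^j_s\,x^j_s+(\omega^j_s-\omega^j_{s-1})_+\,b_s(x^j)\Big].$$

Backfilling needs spare capacity, which we obtain by keeping some weight on $z$. Two standard tools complete the reduction.

**Lemma 2 (Sequence rounding; Tijdeman 1980).** For any finite sequence of probability vectors on a finite alphabet, there is a sequence of symbols such that, on every prefix, each symbol's count differs from its total probability by less than $1$.

**Lemma 3 (Choosing a plan).** Suppose the floors have positive slack. There is a procedure that makes $n$ unconstrained pulls and returns a plan $x$ with
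$$\mathrm{OPT}-\mathbb E\sum_s\langle\mu,x_s\rangle\le T\sqrt{8K/n}.$$

## 4 Carry-Over Exposure Floors

Split the horizon into consecutive blocks of lengths $H_b$, with demands $f_{b,g}\ge0$.

**Definition 2 (Carry-over instance).** For every $b$ and $g$, group $g$ must receive at least $\sum_{b'\le b}f_{b',g}$ pulls in the first $b$ blocks. Let $\mathrm{mc}(f_b)$ be the minimum of $\|y\|_1$ over $y\ge0$ with $\sum_{i\in g}y_i\ge f_{b,g}$ for all $g$. The instance is *$\sigma$-regular* if every block satisfies
$$\mathrm{mc}(f_b)\le(1-\sigma)H_b\qquad\text{and}\qquad \sigma H_b>2K .$$

These are the two slack hypotheses of Shihab et al. (2026). Spreading a minimum cover evenly over each block shows that a $\sigma$-regular instance has slack $\sigma$.

Carry-over leaves $\mathrm{OPT}$ unchanged if the groups are disjoint, or if the demands per round are the same in all blocks. In both cases the totals of any plan can be redistributed to meet each block's demands separately. The effect studied here therefore needs both overlapping groups and time-varying floors.

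To see why floors must be announced, take two equal blocks, arms $1$ and $2$ with reward $0$, and a third arm with reward $1$. The first block demands $(1-\sigma)T/2$ pulls of $\{1,2\}$. The second demands as many of $\{1\}$ or of $\{2\}$, chosen at random and revealed only when that block starts. Every exactly fair policy then has regret at least $(1-\sigma)T/4$.

### 4.1 Backfill-ETC Algorithm and Guarantees

Backfill-ETC (explore, then commit) follows $z$ and explores in the rounds that $z$ leaves free. It then shifts weight from $z$ to the learned plan as quickly as the spare capacity allows.

> **Algorithm 1: Backfill-ETC**
>
> **Input:** floors with windows of length at most $W\le T$, a schedule $z$ witnessing slack $\sigma$, and an integer $n\ge K$.
>
> 1. Set $\ell=\lceil3n/\sigma\rceil$. Round the vectors $(z_s,\sigma)$, $s\le\min(\ell,T)$, by Lemma 2 and play the result. The extra symbol marks a *free* round.
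> 2. In the first $2K$ free rounds, pull each arm twice. In the next $n$, run Lemma 3 to obtain a plan $x$. Use other free rounds arbitrarily.
> 3. Set $\theta_s=1$ for $s\le\ell$, and $\theta_s=\big(1-\sigma/\min(s,W)\big)\theta_{s-1}$ for $s>\ell$.
> 4. For $\ell<s\le T$, form $y_s=\theta_sz_s+(1-\theta_s)x_s+(\theta_{s-1}-\theta_s)b_s(x)$. Pad these to probability vectors, round them by Lemma 2, and play the result.

**Theorem 4 (Exact fairness and regret).** For any floors with slack $\sigma$, Backfill-ETC satisfies the following.

1. It is $3K$-fair. On $\sigma$-regular carry-over instances it is exactly fair.
2. If $\ell\le W$, then $\mathrm{Reg}\le T\sqrt{8K/n}+5\sigma^{-1}n^\sigma W^{1-\sigma}+2K$.
3. With $W=T$ and $n=\lceil K(T/K)^{2(1-\alpha)}\rceil$, it has $\mathrm{Reg}\le15\,K^{1-\alpha}T^\alpha$.

Part 3 allows any number of floors, on arbitrary windows and groups.

### 4.2 Lower Bounds and the Optimal Rate

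Committing once is wasteful in ordinary bandits. Here it is minimax optimal.

**Theorem 5 (Minimax lower bound).** For $K\ge C$ and $T\ge CK$, there is a $\sigma$-regular carry-over instance on which every exactly fair policy has, for some Bernoulli rewards,
$$\mathrm{Reg}\ \ge\ c\,K^{1-\alpha}T^\alpha\,(K/T)^{C\ln K/K}.$$
The bound also holds against the best exactly fair integral pull sequence.

The last factor is bounded below by a constant when $K\ge\ln T\ln\ln T$. Theorems 4 and 5 therefore give the rate.

**Corollary 6 (The optimal rate).** For $\ln T\ln\ln T\le K\le T/C$, the minimax regret of exactly fair policies on $\sigma$-regular carry-over instances is $\Theta_\sigma(K^{1-\alpha}T^\alpha)$.

A small example explains the exponent. Take $d$ good arms and a worthless *relief arm* $r_k$ for each deadline $\tau_k$. Each pair consisting of a good arm and $r_k$ is owed $\tau_k/d$ pulls by round $\tau_k$. Cycling through the good arms meets these floors exactly.

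A learner that has spent $D$ rounds elsewhere must pull $r_k$ at least $D/d$ times. Those pulls multiply its debt $D$ by about $1+1/d$. Since $r_k$ alone covers the floors in $\tau_k/d$ pulls, slack $\sigma$ permits deadlines in ratio about $1+1/((1-\sigma)d)$. The debt therefore grows like $s^{1-\sigma}$ in the round number $s$.

Appendix B adds floors that force an early choice between two plans. Reversing the choice creates debt, and keeping the wrong one loses reward in a constant fraction of all rounds.

### 4.3 Trading Violation for Regret

**Theorem 7 (Regret–violation tradeoff).** Let $K$ and $T$ be as in Corollary 6, and let $V$ be an integer with $3K\le V\le K^{1/3}T^{2/3}$. The minimax regret of $V$-fair policies on $\sigma$-regular carry-over instances lies between
$$c\min\Big\{K^{1-\alpha}T^\alpha,\ T\sqrt{\tfrac{K}{V\ln T}}\Big\}\qquad\text{and}\qquad 15\min\Big\{K^{1-\alpha}T^\alpha,\ T\sqrt{\tfrac KV}\Big\}.$$

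Thus violations smaller than $K(T/K)^{2(1-\alpha)}/\ln T$ do not change the rate. No policy can guarantee that regret and violation are both $\widetilde O(\sqrt{KT})$.

## 5 Windows of Bounded Length

Now suppose each window has length at most $W$, with no other structure. This covers rolling windows, nested reporting periods, and campaigns with their own start and end dates. When $W$ is small, changing plans is cheap enough to repeat. Backfill-UCB backfills into a new optimistic plan whenever some arm's sample count has doubled.

**Proposition 8 (Short windows).** With slack $\sigma$, Backfill-UCB is $2K$-fair and has
$$\mathrm{Reg}=O\big(\sqrt{KT\ln T}+\sigma^{-1}KW\ln^2T+K^2\ln T\big).$$

Between them, the two algorithms attain the optimal exponent at every window length. Define
$$\alpha(\sigma,w)=\begin{cases}1/2,&0<w\le1/2,\\ w,&1/2\le w\le2/3,\\ \dfrac{2\sigma+(1-\sigma)w}{1+2\sigma},&2/3\le w\le1.\end{cases}$$

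**Theorem 9 (The exponent at every window length).** Fix $w\in(0,1]$. Consider floors with slack $\sigma$ and windows of length at most $W=\lfloor T^w\rfloor$, as $T\to\infty$.

1. For every fixed $K$, some $3K$-fair policy has regret $\widetilde O(T^{\alpha(\sigma,w)})$.
2. For every $\varepsilon>0$, every sufficiently large fixed $K$, and every fixed $V$, the minimax regret of $V$-fair policies is $\Omega(T^{\alpha(\sigma,w)-\varepsilon})$.

Some tolerance is unavoidable at this level of generality. Suppose $K\ge2H$, and every group of size $K-H$ is owed one pull in a window of $H$ rounds. Two units of fractional mass meet these floors, but no $H$ integral pulls do.

## 6 Conclusion

When exposure windows overlap, slack determines how quickly a learner can recover from its early choices, and hence the regret exponent. Backfilling attains the optimal rate with exact fairness under carry-over. For contracts with bounded windows, $\sqrt T$ is the window length at which the classical rate is lost. We have not determined the exact exponent for a fixed small number of arms or a fixed arm degree, nor the sharp dependence on $K$ when $W\ll T$.

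## Appendix A: Summary of Results

| Setting | Rate | Tight up to | Statement |
|---|---|---|---|
| Carry-over, exactly fair | $K^{1-\alpha}T^\alpha$ | constants | Corollary 6 |
| Carry-over, tolerance $V$ | $\min\{K^{1-\alpha}T^\alpha,\,T\sqrt{K/V}\}$ | $\sqrt{\ln T}$ | Theorem 7 |
| Windows at most $T^w$, large fixed $K$ | $T^{\alpha(\sigma,w)}$ | $T^\varepsilon$ | Theorem 9 |

## Appendix B: The Lock-In Construction

The lower bounds share an opening stage, which we build here. Write $\rho=1-\sigma$. Let $N(S;I)$ count the pulls of arms in $S$ during $I$, and put $N(S;s)=N(S;[1,s])$.

### B.1 Parameters, Arms, and Floors

**Parameters.** Given an integer $q\ge4$, set
$$d=\Big\lceil\frac{q+4}{\rho\ln2}\Big\rceil,\qquad \beta=1+\frac1{d+1},\qquad m=\Big\lceil\frac{\ln(d+1)}{\ln\beta}\Big\rceil,$$
and define $\sigma'$ by $\beta^q=2^{1-\sigma'}$. We have $d\ge12$ and $1/(d+2)\le\ln\beta\le1/(d+1)$. Hence $\rho q/(q+7)\le1-\sigma'\le\rho$, and
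$$\sigma\le\sigma'\le\sigma+7/q,\qquad q\le d\le Cq,\qquad 2d\le m\le Cq\ln q.\tag{1}$$

**Deadlines.** Let $\ell\ge2dq^2$ be a multiple of $14d$, and let $E\ge1$ be an integer. Put $\tau=2^E\ell$ and
$$\tau_k=2d\,\big\lceil2^{k/q}\ell/(2d)\big\rceil,\qquad 0\le k\le qE.$$
Block $0$ is $[1,\ell]$, and block $k\ge1$ is $(\tau_{k-1},\tau_k]$. *Epoch* $e\in\{1,\dots,E\}$ consists of blocks $q(e-1)+1,\dots,qe$, and it ends at $\tau_{qe}=2^e\ell$.

Since $\tau_{k-1}\le2^{-1/q}\tau_k+2d$ and $2d\le\tau_k/q^2$,
$$\tau_k-\tau_{k-1}\ \ge\ \Big(\frac{\ln2}{q}-\frac{5}{4q^2}\Big)\tau_k\ \ge\ \frac{\ln2}{q+4}\,\tau_k\ \ge\ \frac{\tau_k}{\rho d}.\tag{2}$$

**Arms.** A *bundle* is a set of $2d$ arms indexed by $\mathbb Z_{2d}$. There are six disjoint bundles $X^a_p$, with sign $a\in\{+,-\}$ and index $p$ modulo $3$. There are also $m$ relief arms $r_k$, with $k$ read modulo $m$. Other arms may be present.

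**Weighted floors.** A *weighted floor* has a window $I$, a level $F$, a set $S$ of arms outside the bundles, and a weight $\kappa_X\in\{0,\dots,2d\}$ for each bundle $X$. Unlisted weights are $0$. It stands for the $2d$ ordinary floors $(I,g_j,F)$, $j\in\mathbb Z_{2d}$, where $g_j$ consists of $S$ and arms $j+1,\dots,j+\kappa_X$ of each bundle $X$.

Summing over $j$ shows that a $V$-fair sequence satisfies
$$\sum_X\kappa_XN(X;I)+2d\,N(S;I)\ \ge\ 2d(F-V).\tag{3}$$
Conversely, if the arms within each bundle are pulled equally often in $I$, then (3) with $V=0$ implies all $2d$ floors.

**The opening floors.**

- **(F0)** The group $X^+_{-1}\cup X^-_{-1}\cup\{r_0\}$ has floor $\lfloor\rho\ell/4\rfloor$ on $[1,\ell]$.
- **(F1)** For each $1\le k\le qE$, there is a weighted floor on $[1,\tau_k]$ with level $\tau_k/d$, set $S=\{r_k\}$, and weight $2$ on all six bundles.
- **(F2)** For each block $k$ in epoch $e$ and each sign $a$, there is a copy of that floor with weight $3$ on $X^a_{e-1}$ and weight $0$ on $X^a_{e-2}$.

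### B.2 Feasibility

**Lemma 10 (Slack and two fair sequences).** Mass $\rho$ on $r_k$ in each round of block $k$ meets all floors due at $\tau_k$. For each sign $a$, some sequence $\pi^a$ of $\tau$ pulls meets (F0)–(F2) using only bundles of sign $a$.

*Proof.* The first claim follows from (2), since every group due at $\tau_k$ contains $r_k$.

In block $0$, let $\pi^a$ give $4\ell/7$, $2\ell/7$, and $\ell/7$ pulls to $X^a_0$, $X^a_{-1}$, and $X^a_{-2}$ respectively. In epoch $e$ it pulls only $X^a_e$. It always cycles within a bundle, so each bundle is evenly pulled at every deadline. Floors (F0) and (F1) hold.

By induction, the counts of $X^a_e,X^a_{e-1},X^a_{e-2}$ at time $2^e\ell$ are in ratio $4:2:1$. Throughout epoch $e$, therefore, $X^a_{e-1}$ has exactly twice the count of $X^a_{e-2}$. The left side of (3) is then the same for (F2) as for (F1), so (F2) holds. ∎

### B.3 Compounding and Lock-In

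Fix a $V$-fair pull sequence. Up to time $\tau_k$, let $R_k$ count pulls of $r_k$, let $Z_k$ count all relief pulls, and let $D_k\ge Z_k$ count pulls outside the six bundles. Let $Z$ count relief pulls over the whole horizon.

Applying (3) to (F1) and (F2) gives, for each block $k$ in epoch $e$,
$$R_k\ \ge\ D_k/d-V,\tag{4}$$
$$N(X^a_{e-1};\tau_k)\ \ge\ 2N(X^a_{e-2};\tau_k)-2d(R_k+V).\tag{5}$$

**Lemma 11 (Debt compounds).** For $1\le k\le qE$, we have $Z_k\le2dV+8\beta^{k-qE}Z$.

*Proof.* Put $G_i=Z_{k+i}-2dV$ for $0\le i\le qE-k$. We may assume $G_0\ge0$.

For $i\ge2d$, let $h=\min(i,m)\ge2d$. The arms $r_{k+i-h},\dots,r_{k+i-1}$ are distinct, and (4) gives $R_{k+u}\ge G_u/d+V$. Summing over these arms,
$$G_i\ \ge\ \frac1d\sum_{u=i-h}^{i-1}G_u+(h-2d)V\ \ge\ \frac1d\sum_{u=i-h}^{i-1}G_u.\tag{6}$$

We claim that $G_i\ge\beta^{i-2d}G_0$ for all $i$.

- For $i<2d$, this holds because $G$ is nondecreasing.
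- For $2d\le i\le m$, put $\Sigma_i=d^{-1}\sum_{u<i}G_u$. Then $\Sigma_{2d}\ge G_0$. By (6), $G_i\ge\Sigma_i$, so $\Sigma_{i+1}\ge(1+1/d)\Sigma_i\ge\beta\Sigma_i$. The claim follows in this range.
- For $i>m$, use (6), induction, and $d^{-1}\sum_{u=1}^m\beta^{-u}=\frac{d+1}{d}(1-\beta^{-m})\ge1$.

Finally take $i=qE-k$, and use $G_i\le Z$ and $\beta^{2d}<8$. ∎

Let $\hat a$ be the sign that maximizes $N(X^a_{-1};\ell)$, with ties going to $+$. It depends only on the first $\ell$ pulls. Let $N^a(s)$ count the pulls of bundles of sign $a$ up to time $s$.

**Lemma 12 (Lock-in).** There is $c_0=c_0(\sigma)>0$ such that every $V$-fair sequence with $dV\le c_0\ell$ satisfies
$$Z\ge c_0\,\ell^{\sigma'}\tau^{1-\sigma'}\qquad\text{or}\qquad N^{\hat a}(\tau)\ge c_0\tau .$$

*Proof.* Put $\zeta=2^{-(1-\sigma')E}Z$. Lemma 11 and $\sigma'\ge\sigma$ give
$$\sum_{e=1}^E2^{-e}Z_{qe}\ \le\ 2dV+8\zeta\sum_{e\ge1}2^{-\sigma e}\ \le\ C(dV+\zeta).\tag{7}$$

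Let $P_e=N(X^{\hat a}_{e-1};2^e\ell)$. By (F0), $P_0\ge\rho\ell/16-(V+Z_q)/2$.

The $q$ relief arms of epoch $e$ are distinct, so one of its blocks has $R_k\le Z_{qe}/q$. Apply (5) at that block. Since counts only increase with time,
$$P_e\ \ge\ 2P_{e-1}-2d\,(Z_{qe}/q+V).$$
Divide by $2^e$, sum over $e$, and use (7) and $d\le Cq$. This yields
$$2^{-E}P_E\ \ge\ \rho\ell/16-C(dV+\zeta).$$

If the first alternative fails, then $\zeta<c_0\ell$. For small enough $c_0$, the right side is then at least $c_0\ell$. Hence $N^{\hat a}(\tau)\ge P_E\ge c_0\tau$. ∎

## Appendix C: Proofs

### C.1 Proof of Lemma 1

We compare each floor with the mixture in force at the end of its window.

Fix a floor $(I,g,f)$ whose window ends at round $r$. For $u<s$ in $I$, the vector $x^j_u$ is a term of $b_s(x^j)$. So for $u\in I$, the coefficient of $x^j_u$ in $\sum_{s\in I}y_s$ is
$$\omega^j_u+\sum_{s=u+1}^r(\omega^j_s-\omega^j_{s-1})_+\ \ge\ \omega^j_r .$$
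All other terms are nonnegative. Hence $y(I,g)\ge\sum_j\omega^j_r\,x^j(I,g)\ge f$. ∎

### C.2 Proof of Lemma 3

We run the usual mirror-descent argument on the time averages of plans.

The set $Q=\{T^{-1}\sum_sx_s: x\text{ a plan}\}$ is a polytope in the simplex. Padding $z$ uniformly shows that it contains a strictly positive point. Let $\Phi(p)=-2\sum_i\sqrt{p_i}$, whose Bregman divergence is
$$B(u,v)=\sum_i(\sqrt{u_i}-\sqrt{v_i})^2/\sqrt{v_i}.$$

Start from $p_1=\arg\min_Q\Phi$. At step $j$, pull $A\sim p_j$, observe its reward $\xi$, and set $\hat c_{j,i}=(1-\xi)\mathbf 1\{A=i\}/p_{j,i}$. Let $p_{j+1}$ minimize $\eta\langle\hat c_j,p\rangle+B(p,p_j)$ over $Q$. The iterates are strictly positive because $\Phi$ has infinite slope at zero.

For $p\in Q$, first-order optimality gives
$$\eta\langle\hat c_j,p_{j+1}-p\rangle\le B(p,p_j)-B(p,p_{j+1})-B(p_{j+1},p_j).$$
The inequality $v-u\le2\sqrt v(\sqrt v-\sqrt u)$ and AM–GM give
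$$\eta\langle\hat c_j,p_j-p_{j+1}\rangle\le B(p_{j+1},p_j)+\eta^2\sum_i\hat c_{j,i}^2\,p_{j,i}^{3/2}.$$
The last sum has conditional expectation at most $\sum_i\sqrt{p_{j,i}}\le\sqrt K$. Also $B(p,p_1)\le\Phi(p)-\Phi(p_1)\le2\sqrt K$.

Add the two inequalities, sum over $j\le n$, and take $\eta=\sqrt{2/n}$. This gives $\mathbb E\sum_j\langle\mu,p-p_j\rangle\le\sqrt{8Kn}$ for every $p\in Q$. Return a plan whose time average is $n^{-1}\sum_jp_j\in Q$. ∎

### C.3 Proof of Theorem 4

We check that the backfill fits in each round, and then measure how much of the learned plan is never delivered.

*Capacity.* If $\ell<T$, the first phase has more than $\sigma\ell-1$ free rounds. It thus has at least $3n\ge2K+n$, as step 2 requires.

For $s>\ell$, put $h=\min(s,W)$. Then $\|b_s(x)\|_1=h-1$, and
$$\|y_s\|_1=1-\sigma\theta_s+\sigma\theta_{s-1}(1-1/h)\le1,$$
because $\theta_s=(1-\sigma/h)\theta_{s-1}$. So step 4 is well defined.

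*Fairness.* Put $y_s=z_s$ for $s\le\ell$. Then $y$ is the schedule of Lemma 1, with weight $\theta_s$ on $z$ and $1-\theta_s$ on $x$. It is therefore fair. By Lemma 2, rounding costs each arm fewer than $3$ pulls on any window and fewer than $2$ on any prefix. This proves $3K$-fairness.

In a $\sigma$-regular carry-over instance, every window is a prefix longer than $2K/\sigma$, and $\ell>2K/\sigma$ as well. Every window therefore contains the first $2K$ free rounds. These give each arm two extra pulls, so all floors hold exactly.

*Regret.* The coefficient of $x_u$ in $\sum_sy_s$ telescopes to $1-\theta_{\min(u+W-1,T)}$. With Lemma 3 and the rounding loss, this gives
$$\mathrm{Reg}\le T\sqrt{8K/n}+2K+\Lambda,\qquad \Lambda=W\theta_T+\sum_{s=W}^{T-1}\theta_s .$$
This also holds when $\ell\ge T$, since then $\Lambda=T$.

Using $1-\sigma/s\le(s/(s+1))^\sigma$, together with $\ell+1\le5n/\sigma$ and $(5/\sigma)^\sigma\le5$, we get
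$$\theta_W\le\Big(\frac{\ell+1}{W+1}\Big)^\sigma\le5(n/W)^\sigma .$$

If $\ell\le W$, then $\theta_s=(W/\sigma)(\theta_s-\theta_{s+1})$ for $s\ge W$. Hence $\Lambda\le W\theta_W/\sigma$, which proves part 2.

If $W=T$, then $\Lambda\le5T(n/T)^\sigma$. For the stated $n$, the three terms of the regret bound are at most $3$, $2$, and $10$ times $K^{1-\alpha}T^\alpha$. This proves part 3. ∎

### C.4 Proof of Theorem 5

We append a final block in which the sign chosen by round $\ell$ limits how often the best arm can be pulled. Keeping $\ell$ and $V$ as parameters lets us reuse the result for Theorem 7.

**Proposition 13.** Let $q,d,m,\sigma'$ be as in Appendix B, and let $K\ge2(12d+m)$. Let $\ell$ be a multiple of $14d$ with $d^2K/\sigma\le\ell\le T/4$. Suppose $dV\le c_1\ell$, for a sufficiently small $c_1=c_1(\sigma)>0$. Then there is a $\sigma$-regular carry-over instance on which every $V$-fair policy has, for some Bernoulli rewards, regret at least
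$$c\min\big\{\ell^{\sigma'}T^{1-\sigma'},\ T\sqrt{K/\ell}\big\}$$
against an exactly fair integral sequence.

*Proof.* **The instance.** The hypotheses imply $\ell\ge2dq^2$. Use Appendix B, with $E$ chosen so that $T/4<\tau\le T/2$. Among the remaining arms, choose disjoint sets $J^+$ and $J^-$ of size $\lfloor K/4\rfloor\ge K/8$.

Put $\lambda=\lfloor2\rho d\rfloor/(2d)\in[\rho/2,\rho]$. Add the block $(\tau,T]$ and the following floors.

- **(F3)** For each sign $a$, there is a weighted floor on $[1,T]$ with level $\lambda\tau$, set $S=J^{-a}\cup\{r_0\}$, and weight $2d\lambda$ on the three bundles of sign $a$.

To write this as a carry-over instance, let $f_{b,g}$ be the increase, at block $b$, of the largest floor due so far on $g$. In every block, one relief arm covers these demands within a fraction $\rho$ of the block. This follows from Lemma 10 and $\lambda\tau\le\rho(T-\tau)$. By (2), every block also has $\sigma H_b\ge\sigma\ell/d>2K$. So the instance is $\sigma$-regular.

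**The rewards.** Under $\mathbb P_0$, relief arms have reward $0$ and all other arms are Bernoulli$(1/2)$. Given a policy, choose a sign $a$ with $\mathbb P_0(\hat a\ne a)\ge1/2$. Then choose $v\in J^a$ with $\mathbb E_0N(\{v\};\ell)\le8\ell/K$.

Under $\mathbb P_v$, raise the mean of $v$ by
$$\Delta=\tfrac1{16}\sqrt{K/\ell}\le1/(16d).$$
We have $\mathrm{kl}(\frac12,\frac12+\Delta)\le4\Delta^2$. By the chain rule, the divergence from $\mathbb P_0$ to $\mathbb P_v$ over the first $\ell$ rounds is at most $1/8$. Pinsker's inequality gives
$$\mathbb P_v(\hat a=-a)\ge1/4.\tag{8}$$

**The comparator.** Follow $\pi^a$ until $\tau$, and then pull $v$. The bundles meet (F3) for sign $a$, and the pulls of $v$ meet it for sign $-a$. This sequence is exactly fair, and its value is $T/2+\Delta(T-\tau)$.

**The learner.** Let $M$ count the learner's pulls of arms other than $v$ after time $\tau$. Put $D=D_{qE}$, so that $D\le d(Z+V)$ by (4). Applying (3) to (F3) for sign $a$ gives
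$$\lambda\big(\tau-N^{-a}(\tau)\big)+D+M\ \ge\ \lambda\tau-V .$$
Hence $M\ge\lambda N^{-a}(\tau)-D-V$.

The learner pulls $v$ at most $D$ times by time $\tau$. Its loss relative to the comparator is therefore at least
$$\frac Z2+\Delta(M-D)\ \ge\ \frac Z4+\Delta\lambda N^{-a}(\tau)-3\Delta dV .$$
By Lemma 12 and (8), the expected loss is at least
$$c\min\{\ell^{\sigma'}\tau^{1-\sigma'},\ \Delta\tau\}-3c_1\Delta\ell .$$
Both entries of the minimum are at least $\Delta\ell$, so a small enough $c_1$ absorbs the last term. Since $\tau>T/4$, the proposition follows. ∎

To prove Theorem 5, take $V=0$ and
$$q=\big\lfloor\min\{c_2K/\ln K,\ \ln(T/K)\}\big\rfloor .$$
By (1), a small enough $c_2=c_2(\sigma)$ ensures $2(12d+m)\le K$. Let $\ell$ be the least multiple of $14d$ that is at least $\ell_*=K(T/K)^{2(1-\alpha)}$, so that $\ell\le2\ell_*$. Since $d\le C\ln(T/K)$, we have $q\ge4$ and $d^2K/\sigma\le\ell\le T/4$ once $K$ and $T/K$ are large enough.

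Now $T\sqrt{K/\ell}\ge\frac12K^{1-\alpha}T^\alpha$. Since $\ell_*/T=(K/T)^{1/(1+2\sigma)}$, (1) also gives
$$\ell^{\sigma'}T^{1-\sigma'}\ \ge\ K^{1-\alpha}T^\alpha(K/T)^{7/q}\ \ge\ c\,K^{1-\alpha}T^\alpha(K/T)^{C\ln K/K}.\tag{9}$$
Proposition 13 completes the proof. ∎

### C.5 Proof of Theorem 7

We lengthen the first block for the lower bound, and spend the tolerance on exploration for the upper bound.

Keep $q$ as above. Let $\ell$ be the least multiple of $14d$ that is at least $\max\{\ell_*,dV/c_1\}$. Since $V\le K^{1/3}T^{2/3}$ and $d\le C\ln(T/K)$, we still have $\ell\le T/4$ for large $T/K$. Inequality (9) still holds, and $\ell\le C\max\{\ell_*,V\ln T\}$. Proposition 13 gives the lower bound.

The first upper bound is Theorem 4. For the second, run Lemma 3 in the first $n=V-2K\ge V/3$ rounds. Then round the rest of the returned plan by Lemma 2 and play it. Each floor is missed by at most $n+2K=V$ pulls. The regret is at most
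$$n+K+T\sqrt{8K/n}\le6T\sqrt{K/V}.\qquad∎$$

### C.6 Proof of Proposition 8

We first show how to follow a changing target plan. We then use this twice: to run the algorithm, and to compare an optimistic plan with the optimum on part of the horizon.

**Following targets.** Put $L=\lceil2(W/\sigma)\ln T\rceil$, so that $(1+\sigma/W)^L\ge T$. Split time into frames of $2L$ rounds, the last possibly shorter. Suppose a target plan is given at the start of each frame. Call a frame *transitional* if it is the first frame or its target differs from the previous one.

Keep weight $\theta_s$ on $z$, starting from $\theta_0=1$. A transitional frame has two halves.

- In the first $L$ rounds, multiply $\theta$ by $1+\sigma/W$ each round, capped at $1$. The remaining weight is on the old target.
- In the next $L$ rounds, divide $\theta$ by $1+\sigma/W$ each round, stopping at $1/T$. The remaining weight is on the new target.

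In other frames the weights do not change.

In round $s$, at most one weight increases, and it does so by at most $\sigma\theta_s/W$. The schedule $y$ of Lemma 1 thus has $\|y_s\|_1\le1$, and we pad it to a plan. Outside transitional frames, $y_s\ge(1-1/T)x_s$ for the current target $x$.

**Local comparison.** Let $U\in[0,1]^K$, and let $x$ maximize $\sum_s\langle U,x_s\rangle$ over plans. Let $x^*$ be any plan, and let $J$ be a run of consecutive frames. Follow the target $x^*$ on $J$ and $x$ elsewhere. This produces a plan with at most three transitional frames. Its $U$-value cannot exceed that of $x$, so
$$\sum_{s\in J}\langle U,x^*_s-x_s\rangle\le6L+1.\tag{10}$$

**The algorithm.** Let $N_i$ and $\hat\mu_i$ be the current count and empirical mean of arm $i$. Backfill-UCB starts a *stage* at the first frame. It starts another at any frame boundary where some $N_i$ has reached $\max\{1,2N_i^{\rm old}\}$, where $N_i^{\rm old}$ is the count at the start of the current stage.

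At the start of a stage it sets
$$U_i=\min\{1,\ \hat\mu_i+\sqrt{2\ln T/N_i}\},$$
with $U_i=1$ if $N_i=0$. The target for the stage is a plan of maximum $U$-value. There are $O(K\ln T)$ stages.

In round $s$ it pulls an arm maximizing $\sum_{u\le s}y_{u,i}-N(\{i\};s-1)$. These quantities sum to $1$, so the maximum is positive. The errors $N(\{i\};s)-\sum_{u\le s}y_{u,i}$ therefore stay below $1$, and they sum to zero. Their inner product with any vector in $[0,1]^K$ is at most $K$ in absolute value. In particular, the policy is $2K$-fair.

**Regret.** By Hoeffding's inequality, all empirical means lie within their radii except with probability at most $2/T^2$. Work on this event, and let $x^*$ be an optimal plan. For each stage $J$, optimism and (10) give
$$\sum_{s\in J}\langle\mu,x^*_s\rangle\ \le\ \sum_{s\in J}\langle U,y_s\rangle+8L+2\ \le\ \sum_{s\in J}U_{A_s}+8L+2+2K .$$

Suppose the $j$th pull of arm $i$ falls outside the last frame of its stage. Then $N_i^{\rm old}>j/2$, so $U_i-\mu_i\le4\sqrt{\ln T/j}$. These terms sum to at most $8\sqrt{KT\ln T}$. The last frame of each stage adds at most $2L$. Summing over stages proves the bound. ∎

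### C.7 Proof of Theorem 9

The upper bounds follow from the two algorithms. For the lower bounds, we run the lock-in construction inside one window and pass its outcome along a chain of windows.

**Upper bounds.** For $w\le2/3$, use Proposition 8. For $w>2/3$, use part 2 of Theorem 4 with
$$n=\big\lceil(T/W^{1-\sigma})^{2/(1+2\sigma)}\big\rceil .\tag{11}$$
Here $n\to\infty$ and $n=o(W)$. Both $T/\sqrt n$ and $n^\sigma W^{1-\sigma}$ have order $T^{\alpha(\sigma,w)}$.

**The chain.** For $w\le1/2$, the classical $\Omega(\sqrt T)$ lower bound applies with no floors (Auer et al. 2002). So let $w>1/2$. Fix $q\ge\max\{4,7/\varepsilon\}$ and $K\ge20d+m$. Use Appendix B with $W/4<\tau\le W/2$ and some $\ell\le W/4$, chosen below, that tends to infinity.

*Period* $h$ is $(h\tau,(h+1)\tau]$, for $0\le h<\lfloor T/\tau\rfloor$. Let $Y^a_0$ be the union of the three bundles of sign $a$. Add two new bundles of each sign, and for $h\ge1$ let $Y^a_h$ alternate between the two of sign $a$.

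For each $h\ge1$, add the following weighted floors, all with level $\tau/d$ and $S=\{r_0\}$.

- **(F4)** On period $h$, put weight $2$ on $Y^+_h$ and $Y^-_h$.
- **(F5)** For each sign $a$, on the union of periods $h-1$ and $h$, put weight $2$ on the bundles in $Y^{-a}_{h-1}$ and $Y^a_h$.

All windows have length at most $2\tau\le W$. Mass $\rho\ge1/d$ on $r_0$ in each round after $\tau$ meets the new floors, so the slack is $\sigma$. Following $\pi^a$ and then cycling through $Y^a_h$ in period $h$ meets every floor. Hence some exactly fair sequence pulls only arms of sign $a$ in all $T$ rounds.

**The chosen sign persists.** Take a $V$-fair sequence. Let $u_h$ count its pulls of $Y^{\hat a}_h$ in period $h$, and put
$$\delta_h=d\,(V+\text{number of relief pulls in period }h).$$
At most $\delta_h$ pulls in period $h$ lie outside $Y^+_h\cup Y^-_h$. This follows from (F4), or from (4) when $h=0$. Applying (3) to (F5) for sign $\hat a$ then gives
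$$(\tau-u_{h-1}+\delta_h)+(u_h+\delta_{h-1})\ \ge\ \tau-\delta_{h-1}-\delta_h .$$
Summing over periods shows that every $h$ satisfies
$$u_h\ge u_0-4d(Z+VT/\tau).$$

Since $w>1/2$, we have $VT/\tau=o(\tau)$. For large $T$, Lemma 12 therefore leaves two possibilities. Either $Z\ge c_0\ell^{\sigma'}\tau^{1-\sigma'}/(16d)$, or $u_h\ge c_0\tau/2$ for all $h$. In the second case $N^{\hat a}(T)\ge c_0T/4$.

**Regret.** As in Proposition 13, let $\mathbb P_0$ give reward $0$ to relief arms and Bernoulli$(1/2)$ rewards to the others. Choose $a$ with $\mathbb P_0(\hat a\ne a)\ge1/2$, and raise the means of all arms of sign $a$ by $\Delta=1/(8\sqrt\ell)$.

The divergence over the first $\ell$ rounds is at most $1/16$. Under the new rewards, $\hat a=-a$ therefore has probability at least $1/4$. The loss relative to the sign-$a$ sequence is always at least $Z/2+\Delta N^{-a}(T)$. Hence
$$\mathrm{Reg}=\Omega\big(\min\{\ell^{\sigma'}W^{1-\sigma'},\ T/\sqrt\ell\}\big).$$

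For $w\le2/3$, take $\ell$ of order $W$, which gives $\Omega(W)$. For $w>2/3$, take $\ell$ of the order of (11). By (1), this gives $\Omega(T^{\alpha(\sigma,w)-7/q})$, and $7/q\le\varepsilon$. ∎
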